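\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A contraction proof of convergence for second order methods\\ in inverse quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Hai, Trinh and Vuong proved exponential convergence of a second order dynamical system for strongly monotone inverse quasi-variational inequalities, and linear convergence of its discretization. We derive both theorems from one observation. After a linear change of variables, each method consists of two successive averagings of a Banach contraction, so the larger of two distances to the solution decays geometrically. The resulting proofs are short, give explicit rates, and need fewer assumptions than the original ones. In particular, the time-dependent coefficients need not be monotone or continuous.

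\medskip
\noindent{\bf Mathematics Subject Classification (2010).} 47J20, 49J40, 47H09, 34D23.

\medskip
\noindent{\bf Key Words.} Inverse quasi-variational inequality; damped dynamics; inertial algorithm; contraction; averaging.
\end{quote}

\section{Introduction}
In an inverse variational inequality, the constraint is imposed on the response $V(x)$ of a system to a control $x$. Road pricing is a standard example, with tolls as controls and traffic flows as responses. If the admissible set also depends on the control, one obtains the inverse quasi-variational inequality problem (IQVIP). Its data are mappings $V:\R^d\to\R^d$ and $\psi:\R^d\rightrightarrows\R^d$, and a solution is a point $x^*$ with
\begin{equation}\label{IQVI}
V(x^*)\in\psi(x^*)\quad\text{and}\quad\langle x^*,z-V(x^*)\rangle\ge0,\quad\forall z\in\psi(x^*).
\end{equation}
Projection methods for \eqref{IQVI} fix $\mu>0$ and look for a zero of the residual
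\[
B(x):=V(x)-P_{\psi(x)}(V(x)-\mu x).
\]

Dey and Reich \cite{DR} studied the first order flow driven by $B$. Hai, Trinh and Vuong \cite{HTV} introduced a second order flow with time-dependent coefficients. They proved that it converges exponentially \cite[Theorem 3.2]{HTV} and that its discretization converges linearly \cite[Theorem 4.1]{HTV}. Their first proof proceeds as in Bo\c t and Csetnek \cite[Lemma 5]{BC}. It derives a second order differential inequality coupling $\|x-x^*\|^2$ with $\|\dot x\|^2$, integrates it twice against exponential weights, and ends with three cases. Their second proof carries out this program with finite differences and a weight subject to three inequalities. The same arguments are used in \cite{T1} for mixed problems. More recently, Tran \cite{T2} gave a quadratic Lyapunov function that covers the flow with constant coefficients, and also obtained linear convergence of an inertial scheme with clipped steps. We ask two questions.

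\medskip
{\bf Q1:} Can the theorem for time-dependent coefficients be deduced, without an energy estimate, from the fact that $I-\lambda B$ is a contraction?

{\bf Q2:} Does the same fact give linear convergence of the algorithm for all parameters allowed in \cite{HTV}?

\medskip
Both answers are yes. For a suitable contraction $T=I-\lambda B$, the flow and the algorithm take the forms
\[
\begin{cases}\dot z=\beta\,(T(x)-z),\\ \dot x=\alpha\,(z-x),\end{cases}
\qquad\qquad
\begin{cases}z_{n+1}=(1-\alpha)z_n+\alpha T(x_n),\\ x_{n+1}=(1-\alpha)x_n+\alpha z_{n+1}.\end{cases}
\]
Thus $z$ moves toward $T(x)$ and $x$ moves toward $z$. It is enough to follow the larger of their distances to $x^*$, with a constant weight in the continuous case.

The ingredients have precedents. Berezansky, Braverman and Idels \cite{BBI} use the substitution $\dot x=-\frac a2x+y$, followed by an $M$-matrix test, for scalar second order delay equations. Our continuous change of variables is theirs up to scaling, and a weighted maximum is a standard comparison device for such systems. Writing momentum as a moving average of iterates is familiar in optimization (see \cite{Def}); in the form above, the auxiliary sequence is an average as well. The monotonicity estimate for $B$ in Section 2 appears, at the solution, in \cite[Lemma 2.3]{TL} and \cite[Lemma 2.8]{T2}. The passage from strong monotonicity to a contraction goes back to Zarantonello \cite{Z}. Our contribution is to show that these elementary tools give both theorems of \cite{HTV} over their whole parameter ranges.

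Section 2 establishes the contraction property, which also yields existence and uniqueness of $x^*$. Section 3 treats the flow and Section 4 the algorithm. No result of \cite{HTV} is used in the proofs. Since the methods themselves are unchanged, we refer to that paper for numerical experiments.

\section{Preliminaries}
The following assumptions, all taken from \cite{HTV}, are in force throughout. The constants $L,\eta,\rho,\mu$ are positive.
\begin{itemize}
\item Each set $\psi(x)$ is nonempty, closed and convex, and the metric projections satisfy
\begin{equation}\label{rho}
\|P_{\psi(x)}(w)-P_{\psi(y)}(w)\|\le\rho\|x-y\|,\quad\forall x,y,w\in\R^d.
\end{equation}
\item $V$ is $L$-Lipschitz and $\eta$-strongly monotone: for all $x,y\in\R^d$,
\[
\|V(x)-V(y)\|\le L\|x-y\|,\qquad\langle V(x)-V(y),x-y\rangle\ge\eta\|x-y\|^2.
\]
In particular, $\eta\le L$.
\item The number $\theta:=\eta-\rho-\frac12-\frac12L^2-\frac12\mu^2+\mu\eta$ is positive.
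\end{itemize}
We write
\[
q:=\sqrt{L^2-2\eta\mu+\mu^2},\qquad\ell:=2L+\rho+\mu,\qquad\theta_1:=\frac{\theta}{\ell^2},\qquad T_\lambda:=I-\lambda B.
\]
The further assumption $q+\rho<\mu$ of \cite{HTV} will not be needed. We use two textbook facts about projections.

\begin{Proposition}[{\cite[Chapters 3 and 4]{BaC}}]\label{proj}
Let $C\subset\R^d$ be nonempty, closed and convex.
\begin{itemize}
\item[\rm(a)] $p=P_C(w)$ if and only if $p\in C$ and $\langle w-p,z-p\rangle\le0$ for all $z\in C$.
\item[\rm(b)] Both $P_C$ and $2P_C-I$ are $1$-Lipschitz.
\end{itemize}
\end{Proposition}

By (a), the solutions of \eqref{IQVI} are exactly the zeros of $B$. The next statement contains everything else that we need to know about the problem.

\begin{Proposition}\label{contr}
The mapping $B$ is $\ell/2$-Lipschitz, $4\theta\theta_1\le1$, and
\begin{equation}\label{T}
\|T_\lambda(x)-T_\lambda(y)\|\le\Big(1-\frac{\lambda\theta}{2}\Big)\|x-y\|,\quad\forall x,y\in\R^d,\quad 0<\lambda\le4\theta_1.
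\end{equation}
The IQVIP \eqref{IQVI} has a unique solution $x^*$, and $T_\lambda(x^*)=x^*$.
\end{Proposition}

\begin{proof}
Since $q\le(1+q^2)/2$, we have
\[
0<\theta=\eta-\rho-\tfrac12(1+q^2)\le\eta-\rho-q,\qquad\text{and hence}\qquad q+\rho\le L.
\]
Expanding the square shows that $W:=V-\mu I$ is $q$-Lipschitz. Put $G(x):=P_{\psi(x)}(W(x))$. Changing first the projected point and then the set, we see from Proposition \ref{proj}(b) and \eqref{rho} that $G$ is $(q+\rho)$-Lipschitz and $2G-W$ is $(q+2\rho)$-Lipschitz. Therefore $B=V-G$ is strongly monotone with modulus $\eta-q-\rho\ge\theta$, while
\[
2B=V+\mu I-(2G-W)
\]
is Lipschitz with constant $L+\mu+q+2\rho\le\ell$. It follows that $\theta\le\ell/2$, that is, $4\theta\theta_1\le1$. For $0<\lambda\le4\theta_1$,
\[
\|T_\lambda(x)-T_\lambda(y)\|^2\le\Big(1-2\lambda\theta+\frac{\lambda^2\ell^2}{4}\Big)\|x-y\|^2\le(1-\lambda\theta)\|x-y\|^2,
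\]
which gives \eqref{T}. The fixed points of $T_\lambda$ are the zeros of $B$, so Banach's theorem finishes the proof.
\end{proof}

\section{Second-order dynamical system}
Let $\sigma,\tau:[0,+\infty)\to[0,+\infty)$ be locally integrable. The flow introduced in \cite{HTV} is
\begin{equation}\label{dyn}
\ddot x(t)+\sigma(t)\dot x(t)+\tau(t)B(x(t))=0,\qquad x(0)=a_0,\quad\dot x(0)=b_0.
\end{equation}

\subsection{Existence and uniqueness of the trajectory}
By a trajectory we mean a strong global solution: $x$ and $\dot x$ are locally absolutely continuous, the initial conditions hold, and the equation holds almost everywhere. The Cauchy--Lipschitz--Picard theorem \cite[Proposition 6.2.1]{H} states that $\dot w=K(t,w)$ has a unique locally absolutely continuous solution on $[0,+\infty)$ for each initial value, provided that each $K(\cdot,w)$ is locally integrable and $K(t,\cdot)$ has a Lipschitz constant that is locally integrable in $t$. The field $K(t,u,v)=(v,-\sigma(t)v-\tau(t)B(u))$ meets these requirements with the constant $1+\sigma(t)+\ell\tau(t)/2$. Hence \eqref{dyn} has exactly one trajectory.

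\subsection{Exponential convergence}
We first show that pointwise bounds on the coefficients suffice for convergence.

\begin{Proposition}\label{key}
Suppose that there are constants $\alpha,\zeta>0$ such that
\begin{equation}\label{H}
\sigma(t)\ge2\alpha\quad\text{and}\quad\frac{2\zeta}{\theta}\le\frac{\tau(t)}{\sigma(t)}\le2\alpha\theta_1,\quad\forall t\ge0.
\end{equation}
Then the trajectory of \eqref{dyn} satisfies
\begin{equation}\label{exp}
\|x(t)-x^*\|\le\frac43\Big(\|a_0-x^*\|+\frac{\|b_0\|}{\alpha}\Big)e^{-\zeta t},\quad\forall t\ge0.
\end{equation}
\end{Proposition}

\begin{proof}
Define the functions
\[
\beta:=\sigma-\alpha,\qquad\lambda:=\frac{\tau}{\alpha\beta},\qquad z:=x+\frac{\dot x}{\alpha}.
\]
By \eqref{H}, we have $\beta\ge\sigma/2\ge\alpha$, $0<\lambda\le4\theta_1$ and $\zeta\le\alpha\theta\theta_1\le\alpha/4$. Equation \eqref{dyn} gives $\alpha\dot z=-\beta\dot x-\tau B(x)$, so
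\begin{equation}\label{casc}
\dot x=\alpha(z-x),\qquad\dot z=\beta\,(T_\lambda(x)-z).
\end{equation}
Since $\theta\tau/2\ge\zeta\sigma=\zeta(\alpha+\beta)$, the contraction factor in \eqref{T} satisfies
\begin{equation}\label{split}
1-\frac{\lambda\theta}{2}\le1-\frac\zeta\alpha-\frac\zeta\beta\le\Big(1-\frac\zeta\alpha\Big)\Big(1-\frac\zeta\beta\Big).
\end{equation}

Consider the locally absolutely continuous functions
\[
f:=\Big(1-\frac\zeta\alpha\Big)\|x-x^*\|,\qquad g:=\|z-x^*\|,\qquad M:=\max\{f,g\}.
\]
At almost every $t>0$ all three are differentiable and \eqref{casc} holds. At such a time, the Cauchy--Schwarz inequality, \eqref{T} and \eqref{split} give
\begin{align*}
\dot f&\le(\alpha-\zeta)\big(\|z-x^*\|-\|x-x^*\|\big)=(\alpha-\zeta)g-\alpha f,\\
\dot g&\le\beta\big(\|T_\lambda(x)-x^*\|-\|z-x^*\|\big)\le(\beta-\zeta)f-\beta g.
\end{align*}
(If $f$ or $g$ vanishes at $t$, it has a minimum there, so its derivative is zero and its inequality still holds.) If $f(t)\ge g(t)$, then $M-f$ has a minimum at $t$, so $\dot M=\dot f\le-\zeta f=-\zeta M$ at $t$. Otherwise $\dot M=\dot g\le-\zeta g=-\zeta M$. Hence $M(t)\le M(0)e^{-\zeta t}$ for all $t\ge0$. This proves \eqref{exp}, because $M\ge\frac34\|x-x^*\|$ and $M(0)\le\|a_0-x^*\|+\|b_0\|/\alpha$.
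\end{proof}

To obtain the theorem of Hai, Trinh and Vuong, we only have to check \eqref{H}.

\begin{Theorem}[{cf.\ \cite[Theorem 3.2]{HTV}}]\label{main}
Let $\sigma,\tau$ be locally absolutely continuous. Suppose that, for some constant $\underline\sigma$, the following hold on $[0,+\infty)$, the derivatives being understood almost everywhere:
\begin{itemize}
\item[\rm(i)] $1<\underline\sigma\le\sigma(t)\le\theta^2\theta_1\tau(t)+1$;
\item[\rm(ii)] $\frac{d}{dt}\big(\sigma(t)/\tau(t)\big)\le0$ and $\dot\sigma(t)\le0$;
\item[\rm(iii)] $\sigma^2(t)-\sigma(t)-2\tau(t)/\theta_1\ge0$.
\end{itemize}
Then the trajectory of \eqref{dyn} converges exponentially to $x^*$. More precisely, \eqref{exp} holds with
\[
\alpha=\frac12\inf_{t\ge0}\sigma(t),\qquad\zeta=\frac{\theta\,\tau(0)}{2\sigma(0)}.
\]
\end{Theorem}

\begin{proof}
By (i), $\tau$, $\alpha$ and $\zeta$ are positive. By (ii), $\tau/\sigma$ is nondecreasing and $\sigma$ is nonincreasing with limit $2\alpha$. Together with (iii), this gives, for $0\le t\le s$,
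\[
\frac{2\zeta}{\theta}=\frac{\tau(0)}{\sigma(0)}\le\frac{\tau(t)}{\sigma(t)}\le\frac{\tau(s)}{\sigma(s)}\le\theta_1\sigma(s).
\]
Letting $s\to+\infty$ yields \eqref{H}, and Proposition \ref{key} applies.
\end{proof}

\begin{Remark}
In \cite{HTV} the conclusion is written as $\|x(t)-x^*\|\le\nu\|a_0-x^*\|e^{-\zeta t}$ for some $\nu,\zeta>0$. If $a_0\ne x^*$, this is \eqref{exp} with
\[
\nu=\frac43\Big(1+\frac{\|b_0\|}{\alpha\|a_0-x^*\|}\Big),
\]
and if $b_0=0$ it holds with $\nu=4/3$. In the remaining case $a_0=x^*$, $b_0\ne0$, the trajectory leaves $x^*$, so no bound of that form can hold. The velocity term in \eqref{exp} is therefore necessary.
\end{Remark}

\begin{Remark}
The proof in \cite{HTV} produces an exponent of at most $1/2$ for $\|x(t)-x^*\|$. The exponent in Theorem \ref{main} is always larger. Indeed, as $4\theta\theta_1\le1$, condition (i) gives $\theta\tau\ge4(\sigma-1)$. Then (iii) gives $\sigma(\sigma-1)\ge8\theta\tau\ge32(\sigma-1)$. Thus $\sigma(0)\ge32$ and $\zeta\ge2(1-1/\sigma(0))\ge31/16$.

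Condition \eqref{H} also admits coefficients excluded by (i)--(iii). One example is $\sigma(t)=2+\sin t$, $\tau(t)=\theta_1\sigma(t)$, with $\alpha=1/2$ and $\zeta=\theta\theta_1/2$.
\end{Remark}

\section{Discretization of the dynamical system}
Now let $\sigma$ and $\tau$ be constants. Finite differences with unit step turn \eqref{dyn} into the inertial projection algorithm of \cite{HTV}: given $x_0,x_1\in\R^d$,
\begin{equation}\label{alg}
x_{n+1}=x_n+(1-\sigma)(x_n-x_{n-1})-\tau B(x_n),\quad n\ge1.
\end{equation}
Its linear convergence is proved in \cite[Theorem 4.1]{HTV} under the conditions
\[
0<\sigma<1,\qquad0<\tau<\theta_1\min\Big\{\frac{1-\sigma}{4},\frac{\sigma^2}{4-\sigma}\Big\}.
\]
These force $\tau<\theta_1\sigma^2/3$, so that result is contained in the following one.

\begin{Theorem}\label{disc}
Let $0<\sigma\le1$ and $0<\tau\le\theta_1\sigma^2$. Then the sequence \eqref{alg} converges linearly to $x^*$, with
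\[
\|x_n-x^*\|\le\Big(\|x_0-x^*\|+\frac2\sigma\|x_1-x_0\|\Big)\Big(1-\frac{\theta\tau}{2}\Big)^{n-1},\quad\forall n\ge1.
\]
\end{Theorem}

\begin{proof}
Define
\[
\alpha:=1-\sqrt{1-\sigma}\in(0,1],\qquad\lambda:=\frac{\tau}{\alpha^2},\qquad z_n:=x_{n-1}+\frac{x_n-x_{n-1}}{\alpha}.
\]
Then $\sigma=2\alpha-\alpha^2\le2\alpha$, so $0<\lambda\le4\theta_1$. By \eqref{alg},
\[
\alpha\big(z_{n+1}-(1-\alpha)z_n\big)=x_{n+1}-2(1-\alpha)x_n+(1-\sigma)x_{n-1}=\alpha^2x_n-\tau B(x_n).
\]
Together with the definition of $z_{n+1}$, this says that
\begin{equation}\label{avg}
z_{n+1}=(1-\alpha)z_n+\alpha T_\lambda(x_n),\qquad x_{n+1}=(1-\alpha)x_n+\alpha z_{n+1}.
\end{equation}
Let $M_n:=\max\{\|x_n-x^*\|,\|z_n-x^*\|\}$. The triangle inequality and \eqref{T} give, in turn,
\[
\|z_{n+1}-x^*\|\le\Big(1-\frac{\alpha\lambda\theta}{2}\Big)M_n,\qquad\|x_{n+1}-x^*\|\le\Big(1-\frac{\alpha^2\lambda\theta}{2}\Big)M_n.
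\]
As $\alpha\lambda\ge\alpha^2\lambda=\tau$, we obtain $M_{n+1}\le(1-\theta\tau/2)M_n$. Finally, $M_1\le\|x_0-x^*\|+\|x_1-x_0\|/\alpha$ and $1/\alpha\le2/\sigma$.
\end{proof}

\begin{Remark}
Inserting a weight, as in Section 3, improves the factor to $1-\zeta$, where $\zeta:=\theta\tau/(2\sigma)$ is given by the same formula as the continuous exponent. To see this, note that $\zeta\le\sigma/8\le\alpha/4$, and put
\[
w:=\frac{1-\zeta/\alpha}{1-\zeta},\qquad N_n:=\max\{w\|x_n-x^*\|,\|z_n-x^*\|\}.
\]
From $(\alpha^2-\sigma\zeta)(1-\zeta)=\alpha^2-2\alpha\zeta+\sigma\zeta^2\le(\alpha-\zeta)^2$ we get $1-\lambda\theta/2\le w(1-\zeta/\alpha)$. The first relation in \eqref{avg} now gives $\|z_{n+1}-x^*\|\le(1-\zeta)N_n$. The second gives
\[
w\|x_{n+1}-x^*\|\le\big(1-\alpha+\alpha w(1-\zeta)\big)N_n=(1-\zeta)N_n.
\]
Hence $N_{n+1}\le(1-\zeta)N_n$.
\end{Remark}

\begin{thebibliography}{99}
\bibitem{DR} S. Dey and S. Reich, A dynamical system for solving inverse quasi-variational inequalities, \emph{Optimization} 73 (2024), 1681--1701.

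\bibitem{HTV} P. V. Hai, T. Q. Trinh and P. T. Vuong, Second order continuous and discrete dynamical systems for solving inverse quasi-variational inequalities, arXiv:2601.11300 (2026).

\bibitem{BC} R. I. Bo\c t and E. R. Csetnek, Convergence rates for forward-backward dynamical systems associated with strongly monotone inclusions, arXiv:1504.01863 (2015).

\bibitem{T1} N. V. Tran, A second-order dynamical system for solving generalized inverse mixed variational inequality problems, arXiv:2601.16043 (2026).

\bibitem{T2} N. V. Tran, Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems, arXiv:2612.30359 (2026).

\bibitem{BBI} L. Berezansky, E. Braverman and L. Idels, Stability tests for second order linear and nonlinear delayed models, arXiv:1403.7554 (2014).

\bibitem{Def} A. Defazio, Momentum via primal averaging: theoretical insights and learning rate schedules for non-convex optimization, arXiv:2010.00406 (2020).

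\bibitem{TL} N. V. Tran and T. T. H. Le, Globally finite time and globally fixed-time stable dynamical systems for solving inverse quasi-variational inequality problems, arXiv:2503.04590 (2025).

\bibitem{Z} E. H. Zarantonello, \emph{Solving functional equations by contractive averaging}, Technical Report 160, Mathematics Research Center, University of Wisconsin, Madison, 1960.

\bibitem{BaC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, Cham, 2017.

\bibitem{H} A. Haraux, \emph{Syst\`emes dynamiques dissipatifs et applications}, Masson, Paris, 1991.
\end{thebibliography}

\end{document}
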